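# ROSENTHAL AND NAGAEV INEQUALITIES UNDER REARRANGED DEPENDENCE MEASURES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We prove maximal Rosenthal and Nagaev inequalities for centered stationary causal processes with $p>2$ moments in which the functional dependence measures enter only through their decreasing rearrangements. Both inequalities keep their classical form when the $j$th largest $L^p$ dependence measure is $O(j^{1/p-3/2})$, at whatever lag it occurs. This covers the boundary case of earlier results without logarithmic loss, and allows arbitrarily slow decay in the lag. The condition is necessary if the inequalities are to hold uniformly over all processes with a given monotone bound on their dependence measures. The results extend to non-stationary processes, random fields and networks.

*Key words and phrases:* Decreasing rearrangement, Finner inequality, functional dependence measure, Nagaev inequality, noise sensitivity, Rosenthal inequality.

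## 1. Introduction

Two classical inequalities describe how far a sum with finitely many moments can depart from Gaussian behavior. Let $S_n=X_1+\cdots+X_n$, $S_n^*=\max_{k\le n}|S_k|$ and $p>2$, and let $c_p$ denote constants depending only on $p$. If the $X_k$ are i.i.d. and centered, then by Nagaev (1979) and Borovkov (1972),
$$\mathbb P(S_n^*\ge x)\le c_p\frac{n\|X_1\|_p^p}{x^p}+2\exp\Big(-\frac{x^2}{c_pn\|X_1\|_2^2}\Big),\tag{1.1}$$
and by Rosenthal (1970) and Doob's inequality,
$$\|S_n^*\|_p\le c_p\big(n^{1/2}\|X_1\|_2+n^{1/p}\|X_1\|_p\big).\tag{1.2}$$
In both, the scale $n^{1/2}$ involves only second moments, and $p$th moments appear only at the smaller scale $n^{1/p}$.

Versions under mixing and projective conditions can be found in Rio (2000) and Merlevède and Peligrad (2013). We consider processes
$$X_k=g(\ldots,\varepsilon_{k-1},\varepsilon_k)\tag{1.3}$$
driven by i.i.d. innovations. Let $X_j'$ be obtained from $X_j$ by replacing $\varepsilon_0$ with an independent copy. The functional dependence measures of Wu (2005) and their tail sums are
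$$\theta_{j,r}=\|X_j-X_j'\|_r,\qquad \Theta_{m,r}=\sum_{j\ge m}\theta_{j,r}.$$

Put $\beta=1/2-1/p$. Liu, Xiao, and Wu (2013) recovered the form of (1.2) when $\sum_j j^\beta\theta_{j,p}<\infty$, and that of (1.1) when $\Theta_{m,p}=O(m^{-\alpha})$ with $\alpha>\beta$. Refinements are due to Wu and Wu (2016), Zhang and Wu (2017), and Jirak and Wu (2026). These results rest on blocks of consecutive observations, and they penalize each dependence measure according to its lag.

We show that the lags can be ignored. Let $a_1\ge a_2\ge\cdots$ be the decreasing rearrangement of $(\theta_{j,p})_{j\ge0}$, and define
$$\Gamma_n=\max_{1\le m\le n}m^{1-1/p}\Big(\sum_{j\ge m}a_j^2\Big)^{1/2},\qquad \Gamma_*=\sup_{j\ge1}j^{3/2-1/p}a_j.\tag{1.4}$$
For centered processes in $L^p$ with $\Theta_{0,2}<\infty$ and $\sum_j\theta_{j,p}^2<\infty$, we prove (1.1) and (1.2) with $\Theta_{0,2}$ in place of $\|X_1\|_2$ and $\Gamma_n\le c_p\Gamma_*$ in place of $\|X_1\|_p$. The condition $\Gamma_*<\infty$ says that $(\theta_{j,p})$ lies in weak $\ell^{2p/(3p-2)}$. It imposes no rate on $\Theta_{m,p}$.

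Section 2 treats the Rosenthal inequality. Section 3 treats the Nagaev inequality and shows that, for bounds with uniform constants, the weak $\ell^{2p/(3p-2)}$ condition cannot be relaxed. Section 4 removes stationarity and the time ordering.

## 2. A Rosenthal-type Inequality

Theorem 1 of Liu, Xiao, and Wu (2013) gives, with explicit constants,
$$\|S_n^*\|_p\le c_pn^{1/2}\Theta_{0,2}+c_pn^{1/p}\Big[\|X_1\|_p+\sum_{j\ge1}\min(j,n)^\beta\theta_{j,p}\Big].\tag{2.1}$$
We replace the bracket by $\Gamma_n$. Our constant is not explicit.

**Theorem 1.** *Let $(X_k)$ be of the form (1.3), with $\mathbb EX_1=0$ and $\mathbb E|X_1|^p<\infty$, $p>2$. Assume $\Theta_{0,2}<\infty$ and $\sum_j\theta_{j,p}^2<\infty$. Then for all $n\ge1$,*
$$\|S_n^*\|_p\le c_p\big(n^{1/2}\Theta_{0,2}+n^{1/p}\Gamma_n\big).\tag{2.2}$$

Since $\sum_{j>m}a_j\le\Theta_{m,p}$, we have $\sum_{j\ge m}a_j^2\le a_m\sum_{j\ge m}a_j\le 2m^{-1}\Theta_{\lfloor m/2\rfloor,p}^2$. Hence
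$$\Gamma_n\le c_p\max_{0\le m<n}(m+1)^\beta\Theta_{m,p}.\tag{2.3}$$
Thus (2.2) implies (2.1) up to the constant, and improves it in two ways. It is unchanged when the lags are permuted. Also, when $\theta_{j,p}\asymp j^{-1-\beta}$, the bracket in (2.1) grows like $\log n$, whereas $\Gamma_n$ stays bounded.

Below, $C$ and $c$ are positive constants that depend only on $p$ unless otherwise stated, and $q=p/(p-1)$. For a function $f$ of the innovations, let $f^{(i)}$ be obtained by replacing $\varepsilon_i$ with an independent copy, and write
$$\Delta_if=f-f^{(i)},\qquad \mathbb E_Bf=\mathbb E(f\mid\varepsilon_i,\ i\in B).$$
Enumerate the innovations, and let $\mathcal P_if$ be the increment of the Doob martingale of $f$ when $\varepsilon_i$ is revealed. Both $\|\Delta_i\mathbb E_Bf\|_r$ and $\|\mathcal P_if\|_r$ are at most $\|\Delta_if\|_r$.

We use three known inequalities. By Burkholder (1988), if $f$ is centered, with values in a Euclidean space, and $1<r<\infty$, then $\|f\|_r$ and $\|(\sum_i|\mathcal P_if|^2)^{1/2}\|_r$ agree within a factor $\max\{r-1,1/(r-1)\}$. In particular, for $B\subset B'$ and $r\ge2$,
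$$\|\mathbb E_{B'}f-\mathbb E_Bf\|_r^2\le(r-1)^2\sum_{i\in B'\setminus B}\|\Delta_if\|_r^2.\tag{2.4}$$

Following Gavinsky et al. (2015), call $f_1,\ldots,f_n$ a *read-$s$ family* if each innovation enters at most $s$ of the functions. For such a family, the generalized Hölder inequality of Finner (1992) gives
$$\log\mathbb E\exp\Big(\sum_kf_k\Big)\le\frac1s\sum_k\log\mathbb E\exp(sf_k).\tag{2.5}$$

Finally, for a function $G$ of finitely many innovations, bounded away from $0$ and $\infty$, subadditivity of entropy and Jensen's inequality give (Boucheron, Lugosi, and Massart (2013, Chapters 4 and 6))
$$\operatorname{Ent}G:=\mathbb E\Big[G\log\frac{G}{\mathbb EG}\Big]\le\frac12\sum_i\mathbb E[\Delta_iG\,\Delta_i\log G].\tag{2.6}$$

We now set up a decomposition that replaces the $m$-dependence approximation. Let $\delta_r(k,i)=\|\Delta_iX_k\|_r$ for $k\le n$, and let $(b_j)$ be the decreasing rearrangement of $(\theta_{j,2})$. Stationarity and causality are used only through the following property.

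**(P)** *For every $j\ge1$, each row and each column of $\delta_p$ has fewer than $j$ entries exceeding $a_j$. The same holds for $\delta_2$ and $b_j$.*

If $\Gamma_n=0$, all $X_k$ vanish. Otherwise rescale so that $n^{1/p}\Gamma_n=1$, and put $\sigma=n^{1/2}\sum_jb_j$. Let $2^{L-1}\le n<2^L$ and define
$$B_{k,l}=\{i:\delta_p(k,i)>a_{2^{l-1}}\ \text{ or }\ \delta_2(k,i)>b_{2^{l-1}}\},\qquad 1\le l\le L.$$
These sets increase with $l$, and $B_{k,1}=\emptyset$. By (P), $|B_{k,l}|\le2^l$, and each $i$ lies in $B_{k,l}$ for at most $2^l$ values of $k$. Since $ma_m^2/2\le\sum_{j\ge m/2}a_j^2$, we have $a_m\le Cm^{-1-\beta}\Gamma_n$ for $m\le n$. Therefore
$$\sup_{i\notin B_{k,l}}\delta_p(k,i)\le Cn^{-1/p}2^{-l(1+\beta)},\qquad \sum_{i\notin B_{k,l}}\delta_p(k,i)^2\le Cn^{-2/p}2^{-2l/q}.\tag{2.7}$$

Put
$$Y_{k,l}=\mathbb E_{B_{k,l}}X_k-\mathbb E_{B_{k,l-1}}X_k\quad(2\le l\le L),\qquad W=\sum_k|X_k-\mathbb E_{B_{k,L}}X_k|.$$
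By (2.4) and (2.7), with $v_l=2^lb_{2^{l-2}}^2$,
$$\|W\|_p\le C,\qquad \mathbb E|2^lY_{k,l}|^p\le\frac{C2^l}n,\qquad \mathbb EY_{k,l}^2\le v_l,\qquad \sum_l(n2^lv_l)^{1/2}\le8\sigma.\tag{2.8}$$
The $Y_{k,l}$ involve finitely many innovations, and so do all functions in the three lemmas below.

Adding separate bounds for the levels $l$ would lose a power of $\log n$. To avoid this, we use Lemma 2 to gain a negative power of $L-l$ at each high level, and Lemma 3 to combine separated levels as if they were independent. First we collect facts on read-$s$ families. The proof of (iii) uses the chaining with truncation of Ossiander (1987).

**Lemma 1.** *Let $f_1,\ldots,f_n$ be a read-$s$ family and $\alpha=\sum_k\mathbb E|f_k|$.*

(i) *We have $\operatorname{var}(\sum_kf_k)\le s\sum_k\operatorname{var}(f_k)$. If $|f_k|\le1/s$ and $R\in\{2,4,8,\ldots\}$, then*
$$\mathbb E\Big[\sum_k(f_k-\mathbb Ef_k)\Big]^R\le c_R(1+\alpha)^{R/2-1}s^{R/2}\sum_k\mathbb E|f_k|^{R/2+1}.$$

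(ii) *If $0\le f_k\le H/s$ and $\alpha\le H$, then $\mathbb E(\sum_kf_k)^t\le5(tH)^t\alpha/H$ for all $t\ge1$.*

(iii) *If $\mathbb Ef_k=0$, $\mathbb Ef_k^2\le v$, $r\ge4$ and $y=\{nv/(sr)\}^{1/2}$, then, with an absolute constant $C$,*
$$\Big\|\max_{N\le n}\Big|\sum_{k\le N}f_k\mathbf 1_{|f_k|\le y}\Big|\Big\|_r\le C(rnsv)^{1/2}.$$

**Proof.** (i) Let $\bar f_k=f_k-\mathbb Ef_k$. By Cauchy–Schwarz, $(\sum_k\mathcal P_if_k)^2\le s\sum_k(\mathcal P_if_k)^2$. This gives the variance bound. With Burkholder's inequality for the sum and for the vector $(\bar f_k)$, it also gives
$$\mathbb E\Big(\sum_k\bar f_k\Big)^{2R}\le c_Rs^R\,\mathbb E\Big(\sum_k\bar f_k^2\Big)^R.$$
Put $m_t=s^{t-1}\sum_k\mathbb E|\bar f_k|^t$. We claim that $\mathbb E(\sum_k\bar f_k)^R\le c_R(m_2^{R/2}+m_R)$ for every bounded read-$s$ family. This holds for $R=2$. Applying the claim for $R$ to $(\bar f_k^2)$ bounds the last display by $c_R(m_2^R+m_4^{R/2}+m_{2R})$. Hölder's inequality gives $m_4^{R/2}\le m_2^R+m_{2R}$, so the claim holds for $2R$. Now use $|f_k|\le1/s$ and
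$$\sum_k\mathbb Ef_k^2\le\alpha^{1-2/R}\Big(\sum_k\mathbb E|f_k|^{R/2+1}\Big)^{2/R}.\tag{2.9}$$

(ii) By (2.5), $\mathbb E\exp(\sum_kf_k/H)\le e^{(e-1)\alpha/H}\le1+5\alpha/H$. Also $u^t\le t^t(e^u-1)$ for $u\ge0$.

(iii) Append zeros to reach $4^M<4n$ terms. For $0\le m\le M$, cut them into $4^m$ equal blocks, and put $f_{k,m}=f_k\mathbf 1_{|f_k|\le2^{-m}y}$. For a block $J$ of generation $m$ let
$$A_J=\sum_{k\in J}f_{k,m},\qquad A_J'=\sum_{k\in J}|f_{k,m}-f_{k,m+1}|.$$
Write $w=(rnsv)^{1/2}$. The means of both sums are at most $|J|2^{m+1}v/y\le8\cdot2^{-m}w$ in absolute value. Bernstein's bound on the Laplace transforms in (2.5) shows that their centered $L^r$ norms are at most $C\{(rs|J|v)^{1/2}+rs2^{-m}y\}\le C2^{-m}w$.

Given $N$, round it down to a multiple $N_m$ of $4^{M-m}$, and let $Q_m=\sum_{N_m<k\le N}f_{k,m}$. Then $Q_M=0$. Also $|Q_m-Q_{m+1}|$ is bounded by the sum of one $A_J'$ of generation $m$ and at most three $|A_J|$ of generation $m+1$. The maximum in (iii) is thus at most $\sum_m(3\max_J|A_J|+\max_JA_J')$. Its $L^r$ norm is at most $C\sum_m4^{m/r}2^{-m}w\le Cw$. ∎

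The next lemma says that resampling a few innovations flattens a function with small mean and small influences. This is the phenomenon behind noise sensitivity (Benjamini, Kalai, and Schramm (1999)) and global hypercontractivity (Keevash et al. (2021)). We derive the form we need by the semigroup method of Gross (1975). Let $\mathcal N_tf$ be the average of $\mathbb E_Df$ over a random set $D$ that contains each index independently with probability $e^{-t}$.

**Lemma 2.** *Let $0\le f\le1$, $\rho=\mathbb Ef$ and $w=\sum_i\|\Delta_if\|_p^p$. Then $\mathbb E(\mathcal N_tf)^p\le C(\rho^{1+ct}+w)$ for $0\le t\le1$.*

**Proof.** The left side is at most $\rho$, so we may assume that $\rho>0$ is small. Let $g=\mathcal N_tf+\rho$, $\varphi(t)=\mathbb Eg^p$ and $H=\log(1/\rho)$. Then
$$-\varphi'(t)=\frac p2\sum_i\mathbb E[\Delta_ig\,\Delta_i(g^{p-1})]\ge0.$$
For $\rho\le v\le u\le2$, considering $v\ge u/2$ and $v<u/2$ separately gives
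$$(u^p-v^p)\log(u/v)\le2p(u-v)(u^{p-1}-v^{p-1})+2^p(u-v)^p\log(2/\rho).$$
Hence (2.6) yields $\operatorname{Ent}g^p\le C(-\varphi'+Hw)$.

Jensen's inequality under the density $g^p/\varphi$ gives $\operatorname{Ent}g^p\ge q\varphi\log(\varphi^{1/p}/\mathbb Eg)$. Since $\mathbb Eg=2\rho$ and $p>2$, this is at least $cH\varphi$ as long as $\varphi\ge\rho^2$. During that time $\varphi'\le-H(c\varphi-w)$. It follows that $\varphi(t)\le\rho^2+Cw+\rho^{ct}\varphi(0)$, and $\varphi(0)\le2^p\rho$. ∎

**Lemma 3.** *Let $H\ge h\ge1$, $x\ge1$ and $d_1\in\mathbb N$. Let $\mathcal L\subset\{1,\ldots,L\}$ consist of levels at mutual distance at least $2d_1$, each with $2^{L-l}x\le4^h$. For $l\in\mathcal L$ let $U_l=\sum_ku_{k,l}$, where $u_{k,l}$ depends only on the innovations in $B_{k,l}$ and*
$$|u_{k,l}|\le H2^{-l},\qquad \sum_k\mathbb E|u_{k,l}|\le Hx^{-p},\qquad \|\Delta_iu_{k,l}\|_p\le H\delta_p(k,i)/x.$$
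*Then, for nonnegative integers $r_l$ with sum at most $R$, and with $C=C(p,R)$,*
$$\Big|\mathbb E\prod_lU_l^{r_l}-\prod_l\mathbb EU_l^{r_l}\Big|\le CH^C2^{-\beta d_1}x^{-p}.$$

**Proof.** Write $\lesssim$ for inequality up to a factor $CH^C$, and let $\bar U_l=\sum_k|u_{k,l}|$. By Lemma 1(ii),
$$\mathbb E\bar U_l^t\le5(tH)^tx^{-p},\qquad t\ge1.\tag{2.10}$$
Remove the highest level repeatedly. It then suffices to bound $\operatorname{cov}(F,G)$, where $F=U_l^r$ with $1\le r\le R$, and $G$ is a nonempty product of at most $R$ factors whose highest level is $l'\le l-2d_1$. Put
$$m=l-d_1,\qquad U_{(i)}=\sum_{k:\,i\in B_{k,m}}u_{k,l},\qquad F_i=(U_l-U_{(i)})^r.$$
Then
$$\operatorname{cov}(F,G)=\sum_i\mathbb E[\mathcal P_iG\,\mathcal P_i(F-F_i)]+\sum_i\mathbb E[\mathcal P_iG\,\mathcal P_iF_i].\tag{2.11}$$

By the binomial formula, $F-F_i$ is a linear combination of the variables $U_{(i)}^jU_l^{r-j}$, $1\le j\le r$. Expand $U_{(i)}^j$ into at most $2^{mj}$ monomials. Cauchy–Schwarz and the orthogonality of the $\mathcal P_i$ give
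$$\sum_i\|\mathcal P_i(U_{(i)}^jU_l^{r-j})\|_2^2\le2^{mj}\,\mathbb E\Big[\Big(\sum_ku_{k,l}^2\Big)^jU_l^{2r-2j}\Big]\le(H2^{-d_1})^j\,\mathbb E\bar U_l^{2r-j}\lesssim2^{-d_1}x^{-p}.$$
Also $\sum_i\|\mathcal P_iG\|_2^2\le\mathbb EG^2\lesssim x^{-p}$. So the first sum in (2.11) is $\lesssim2^{-d_1/2}x^{-p}$ in absolute value.

For the second sum, define $t\ge2$ by $1/t=1/p+\beta/h$, and let $t'$ be its conjugate. We have
$$|\Delta_iF_i|\le r|\Delta_i(U_l-U_{(i)})|\,\{\bar U_l^{r-1}+(\bar U_l^{(i)})^{r-1}\},$$
and $\|\bar U_l^{r-1}\|_{h/\beta}\lesssim1$ by (2.10). Hence
$$\|\mathcal P_iF_i\|_t\lesssim\gamma_i/x,\qquad\text{where }\ \gamma_i=\sum_{k:\,i\in B_{k,l}\setminus B_{k,m}}\delta_p(k,i).$$
Summing the first bound in (2.7) over the sets $B_{k,j}\setminus B_{k,j-1}$, $m<j\le l$, shows that $\max_i\gamma_i$ and $n^{-1}\sum_i\gamma_i$ are at most $Cn^{-1/p}2^{-m\beta}$. Therefore
$$\Big(\sum_i\|\mathcal P_iF_i\|_t^t\Big)^{1/t}\lesssim x^{-1}n^{\beta/h}2^{-m\beta}.\tag{2.12}$$

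Next expand $G$ into monomials $g$ in the $u$'s. Each depends on at most $R2^{l'}$ innovations. Moreover $\sum_g\|g\|_\infty\le(H4^h)^R$ and $\sum_g\|g\|_1\lesssim x^{-p}$. Since $x\le4^h$, Hölder's inequality gives $\sum_g\|g\|_{1+1/h}\lesssim x^{-p}$. By Cauchy–Schwarz and Burkholder's inequality in $L^{1+1/h}$,
$$\sum_i\|\mathcal P_iG\|_1\le2h(R2^{l'})^{1/2}\sum_g\|g\|_{1+1/h}\lesssim2^{l'/2}x^{-p}.$$
Interpolating with the bound on $\sum_i\|\mathcal P_iG\|_2^2$, we get
$$\Big(\sum_i\|\mathcal P_iG\|_{t'}^{t'}\Big)^{1/t'}\lesssim2^{l'(\beta-\beta/h)}x^{1-p+p\beta/h}.$$
With (2.12), the absolute value of the second sum in (2.11) is
$$\lesssim x^{-p}(x^pn2^{-l'})^{\beta/h}2^{\beta(l'-m)}\lesssim2^{-\beta d_1}x^{-p}.\qquad∎$$

The main estimate concerns the large values of the $Y_{k,l}$. Let $\mathbb D=\{1,2,4,\ldots\}$. Summing tail bounds over truncation levels, as we do here, is the device that turns weak Sobolev inequalities into strong ones; see Bakry et al. (1995).

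**Proposition 1.** *For $x\in\mathbb D$ let $Z_{k,l}=(|Y_{k,l}|-z_l(x))_+$ and $Z(x)=\sum_{k,l}Z_{k,l}$. Here the $z_l(x)\in[0,\infty]$ are any numbers for which $\mathbb EZ(x)\le x$. Then*
$$\sum_{x\in\mathbb D}x^p\,\mathbb P\{Z(x)>Cx\}\le C.$$

**Proof.** *Step 1: grouping the levels.* Let $R$ be the smallest power of two with $R\ge2p$. For $h\in\mathbb D$ define
$$\lambda=\log_2(2h),\qquad K=h^{2R+2},\qquad 2^d=K^{3R},\qquad \tau=h^{\beta-1}.$$
Thus $d$ is an integer and $d\le C\lambda$. Fix an integer $A=A(p)$ such that $h^A\ge2^dh$ and $h^{A(p/2-1)}\ge2^{(3p+1)d}$ for all $h$. Let $\mathcal L_h(x)$ be the set of levels $2\le l\le L$ with
$$h\le\min\{L-l+1+\log_2x,\ 2^{l/A}\}<2h.$$
For each $x$ these sets partition the levels. If $l\in\mathcal L_h(x)$, then
$$2^l\ge h^A,\qquad 2^l/(nx)\le2^{2-h}.\tag{2.13}$$
Call such an $l$ *regular* if $L-l+1+\log_2x<2h$. Otherwise $l$ is one of the $A$ integers with $h\le2^{l/A}<2h$. Hence $\bigcup_x\mathcal L_h(x)$ has at most $2h+A$ elements.

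Since $\sum_{h\in\mathbb D}\lambda^{-2}<\infty$, it suffices to prove, for each $h$, that
$$\sum_xx^p\,\mathbb P\Big\{\frac1x\sum_{l\in\mathcal L_h(x)}\sum_k(Z_{k,l}-\mathbb EZ_{k,l})>C\lambda^{-2}\Big\}\le Ch^{-c}.\tag{2.14}$$
Fix $h$. For given $l$, let $\sum'$ denote summation over those $x\in\mathbb D$ with $l\in\mathcal L_h(x)$. Call a quantity $Q(l,x)\ge0$ *negligible* if $\sum'x^pQ(l,x)\le Ch^{-2}$ for every $l$. There are at most $Ch$ levels, and $h^{-1}\le C\lambda^{-2}$. So in proving (2.14) we may discard, at each level, a term whose probability of exceeding $h^{-2}$ is negligible.

*Step 2: truncation.* Let $J_x=[x2^{-l}/K,\ x2^{-l}K]$. Write $Z_{k,l}=x(\psi_k^-+\psi_k+\psi_k^+)$, where the three summands are the lengths of the parts of $[z_l(x),|Y_{k,l}|]$ lying below, inside and above $J_x$. With $\eta_k=2^l|Y_{k,l}|$,
$$2^l\psi_k^-\le\min\Big(\frac{\eta_k}x,\frac1K\Big),\qquad 2^l\psi_k\le\min\Big(\frac{\eta_k}x,K\Big)\mathbf 1_{\eta_k>x/K},\qquad 2^l\psi_k^+\le\frac{\eta_k}x\mathbf 1_{\eta_k>xK}.$$
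By (2.8), $2^{-l}\sum_k\mathbb E\eta_k^p\le C$. Summing geometric series gives
$$\sum_xx^p\min(\eta/x,1/K)^{p+1}\le C\eta^p/K,\qquad \sum_xx^{p-1}\eta\mathbf 1_{\eta>xK}\le C\eta^p/K.$$
By Lemma 1(i) and Markov's inequality,
$$\sum{}'x^p\,\mathbb P\Big\{\sum_k(\psi_k^--\mathbb E\psi_k^-)>h^{-2}\Big\}\le\frac{Ch^{2R}}K,\qquad \sum{}'x^p\,\mathbb P\Big\{\sum_k\psi_k^+>h^{-2}\Big\}\le\frac{Ch^2}K.$$
Both parts can be discarded. This settles $h=1$, where $\psi_k=0$.

Let $h\ge2$. Then $d\ge1$ and $2^{l-d}\ge h$. Put $T_l=\sum_k\psi_k$ and $\alpha_l=\mathbb ET_l$, so that $\sum_l\alpha_l\le1$. In what follows $m$ runs over $l-d<m\le l$. Define
$$\mu_l=\sum_m2^{m(3p/2-2)}\sum_k\ \sum_{i\in B_{k,m}\setminus B_{k,m-1}}\|\Delta_i\psi_k\|_p^p.$$
No point lies in more than $C\lambda$ of the intervals $J_x$, so $\sum'|x\Delta_i\psi_k|^p\le C\lambda|\Delta_iY_{k,l}|^p$. Also $\|\Delta_iY_{k,l}\|_p\le2\delta_p(k,i)$. From (2.7) and the bound on $\psi_k$ we obtain
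$$\sum{}'x^p\mu_l\le C\lambda^2,\qquad \sum{}'x^p\alpha_l\le CK^{p-1}.\tag{2.15}$$

*Step 3: conditioning on most of the innovations.* Let $D=D_l$ contain each index independently with probability $e^{-\tau}$. Take the $D_l$ independent of one another and of the innovations. Expectations now also average over these sets. We show that $V_l=\mathbb E(\mathbb E_DT_l-\alpha_l)^2$ is small.

Let $f=\sum_Jf_J$ denote the Hoeffding decomposition over sets $J$ of innovations. Then
$$V_l=\sum_{J\ne\emptyset}e^{-\tau|J|}\Big\|\sum_k(\psi_k)_J\Big\|_2^2.$$
For $J\ne\emptyset$, at most $2^l$ of the $(\psi_k)_J$ are nonzero, and $J$ meets $B_{k,l-d}$ for at most $2^{l-d}|J|$ values of $k$. Let $f_k\in[0,1]$ be the average of $2^l\psi_k/K$ over the innovations in $B_{k,l-d}$. Separate the $k$ for which $J$ meets $B_{k,l-d}$ from the others, and apply Cauchy–Schwarz to each group. This gives
$$V_l\le\frac{2^{l-d+1}}\tau\sum_k\mathbb E\psi_k^2+2K^22^{-l}\sum_k\mathbb E(\mathcal N_{\tau/2}f_k)^2.\tag{2.16}$$
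The first term is at most $2^{1-d}hK\alpha_l$.

For the second, (2.8) and (2.13) give $\mathbb Ef_k\le\mathbb P(\eta_k>x/K)\le CK^p2^{-h}\le C2^{-h/2}$. Moreover $2^{-l}\sum_k\mathbb Ef_k\le\alpha_l$, and by (2.13) and the choice of $A$,
$$2^{-l}\sum_{k,i}\|\Delta_if_k\|_p^p\le2^{l(p-1)-(l-d)(3p/2-2)}\mu_l\le2^{-(p+1)d}\mu_l.$$
Apply $u^2\le2^{-d}u+2^{pd}u^p$ and Lemma 2. Since $\tau h=h^\beta$, the second term of (2.16) is at most
$$CK^2\big\{2^{-d}\alpha_l+2^{pd}e^{-ch^\beta}\alpha_l+2^{-d}\mu_l\big\}.$$
As $2^d$ is a fixed power of $h$, we conclude that $V_l\le CK^22^{-d}(\alpha_l+\mu_l)$. By (2.15), $\sum'x^pV_l\le CK^{p+1-3R}$. By Chebyshev's inequality, $\mathbb E_DT_l-\alpha_l$ can be discarded.

Lemma 1(ii) also gives
$$Q_l:=\mathbb E\big[(\mathbb E_DT_l)^{R/2}\mathbf 1_{\mathbb E_DT_l>2}\big]\le(V_l\,\mathbb ET_l^R)^{1/2}\le C(K^R\alpha_lV_l)^{1/2}.$$
By Cauchy–Schwarz, $\sum'x^pQ_l\le CK^{p-R}$. Thus $Q_l$ is negligible.

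*Step 4: revealing the remaining innovations.* Let $\xi_{k,m}=\mathbb E_{D\cup B_{k,m}}\psi_k-\mathbb E_{D\cup B_{k,m-1}}\psi_k$. Then
$$T_l-\mathbb E_DT_l=\sum_k(\mathbb E_{D\cup B_{k,l-d}}\psi_k-\mathbb E_D\psi_k)+\Xi_l,\qquad \Xi_l=\sum_{m,k}\xi_{k,m}.$$
Given $D$ and the innovations in $D$, the terms of the first sum are centered and form a read-$2^{l-d}$ family. By Lemma 1(i), that sum has second moment at most $2^{-d}K\alpha_l$, so it can be discarded. Only $\Xi_l$ remains.

Under the same conditioning, $(\xi_{k,m})_k$ is a centered read-$2^m$ family. Let $J=B_{k,m}\setminus(B_{k,m-1}\cup D)$. By (2.4) and Hölder's inequality,
$$\mathbb E(|\xi_{k,m}|^p\mid D)\le C|J|^{p/2-1}\sum_{i\in J}\|\Delta_i\psi_k\|_p^p.$$
The at most $2^m$ candidates enter $J$ independently, each with probability at most $\tau$, and $\tau2^m\ge1$. Hence $\mathbb E(|J|^{p/2-1}\mathbf 1_{i\in J})\le C\tau(\tau2^m)^{p/2-1}$. This yields
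$$\nu_l:=\sum_m2^{m(p-1)}\sum_k\mathbb E|\xi_{k,m}|^p\le C\tau^{p/2}\mu_l.\tag{2.17}$$

Let $\bar\xi_{k,m}$ be the point of $[-2^{-m},2^{-m}]$ nearest to $\xi_{k,m}$, and put
$$u_{k,l}=\sum_m(\bar\xi_{k,m}-\mathbb E_D\bar\xi_{k,m}),\qquad U_l=\sum_ku_{k,l}.$$
Then $\mathbb EU_l=0$. Since $|\xi_{k,m}-\bar\xi_{k,m}|\le2^{m(p-1)}|\xi_{k,m}|^p$ and $\mathbb E_D\xi_{k,m}=0$,
$$\mathbb E|\Xi_l-U_l|\le2\nu_l.\tag{2.18}$$
Note also that
$$\sum_k\mathbb E_D|\xi_{k,m}|\le2\mathbb E_DT_l,\qquad 2^{mR/2}|\bar\xi_{k,m}|^{R/2+1}\le\min\{2^{m(p-1)}|\xi_{k,m}|^p,\ |\xi_{k,m}|\}.$$
Apply Lemma 1(i) conditionally for each $m$. For the $R$th moment, use the first entry of the minimum on $\{\mathbb E_DT_l\le2\}$ and the second on the complement. For the variances, use Hölder's inequality as in (2.9), summing over $(l,m,k)$, together with $\sum_l\alpha_l\le1$. We obtain
$$\mathbb EU_l^R\le Cd^R(\nu_l+Q_l),\qquad \Big(\sum_l\mathbb EU_l^2\Big)^{R/2}\le Cd^R\sum_l\nu_l,\tag{2.19}$$
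where sums over $l$ run over $\mathcal L_h(x)$.

*Step 5: adding the levels.* Fix the sets $D_l$. Then $u_{k,l}$ depends only on the innovations in $B_{k,l}$, and
$$|u_{k,l}|\le2^{d+1-l},\qquad \sum_k\mathbb E|u_{k,l}|\le4d\alpha_l\le CdK^{p-1}x^{-p},\qquad \|\Delta_iu_{k,l}\|_p\le8d\,\delta_p(k,i)/x.$$
Lemma 3 therefore applies, with $H=C2^d$, to the regular levels in any one residue class modulo $2d_1$. Choose $d_1\le C\lambda$ so that its error is at most $Ch^{-R-2}x^{-p}$.

Expand the $R$th power of $\sum U_l$ over such a class into at most $(2h)^R$ monomials, apply Lemma 3, and average over the independent sets $D_l$. The $R$th moment then differs by at most $Ch^{-2}x^{-p}$ from that of a sum of independent variables with the same marginal laws. The latter is bounded by Rosenthal's inequality and (2.19).

Regular levels exist only if $x\le4^h$. Treat each of the at most $A$ other levels as a class by itself. There are at most $C\lambda$ classes, so
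$$\mathbb E\Big(\sum_lU_l\Big)^R\le C\lambda^{2R}\Big\{\sum_l(\nu_l+Q_l)+h^{-2}x^{-p}\mathbf 1_{x\le4^h}\Big\}.$$
Combining this with Markov's inequality, (2.15), (2.17) and (2.18) gives
$$\sum_xx^p\,\mathbb P\Big\{\sum_{l\in\mathcal L_h(x)}\Xi_l>2\lambda^{-2}\Big\}\le C\lambda^{4R}\big(\lambda^2h\tau^{p/2}+h^{-1}\big).$$
Since $h\tau^{p/2}=h^{-(p-2)/4}$, this proves (2.14). ∎

**Proof of Theorem 1.** Keep the normalization $n^{1/p}\Gamma_n=1$. Let $x_0$ be the least element of $\mathbb D$ with $x_0\ge16\sigma$, so that $x_0\le\max(1,32\sigma)$. For $x\in\mathbb D$ with $x\ge x_0$, put $r=x^2/(64\sigma^2)\ge4$, $y_l=\{nv_l/(2^lr)\}^{1/2}$ and
$$M_x=\sum_l\max_{N\le n}\Big|\sum_{k\le N}Y_{k,l}\mathbf 1_{|Y_{k,l}|\le y_l}\Big|.$$
Levels with $v_l=0$ vanish and are omitted. By Lemma 1(iii) and (2.8), $\|M_x\|_r\le Cx$. Hence $\mathbb P(M_x>eCx)\le e^{-r}$.

Take $z_l(x)=y_l/2$ for $x\ge x_0$, and $z_l(x)=\infty$ otherwise. For $x\ge x_0$ we have
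$$|Y_{k,l}|\mathbf 1_{|Y_{k,l}|>y_l}\le2Z_{k,l}\le Y_{k,l}^2/y_l.$$
Thus $S_n^*\le W+M_x+2Z(x)$, and $\mathbb EZ(x)\le x/2$ by (2.8). Proposition 1 and $\|W\|_p\le C$ now give a constant $C_0=C_0(p)$ and numbers $\omega(x)\ge0$ such that
$$\mathbb P(S_n^*>C_0x)\le\exp\Big(-\frac{x^2}{64\sigma^2}\Big)+\frac{\omega(x)}{x^p}\quad(x\in\mathbb D,\ x\ge x_0),\qquad \sum_x\omega(x)\le C.\tag{2.20}$$
Therefore
$$\mathbb E(S_n^*)^p\le Cx_0^p+C\sum_{x\in\mathbb D,\,x\ge x_0}x^p\,\mathbb P(S_n^*>C_0x)\le C(1+\sigma^p),$$
which is (2.2). ∎

**Example 1.** (Nonlinear seasonal autoregression) For arbitrary lags $1\le s_1<\cdots<s_m$, let
$$X_k=F(X_{k-s_1},\ldots,X_{k-s_m},\varepsilon_k).$$
Assume $\|F(0,\varepsilon_0)\|_p<\infty$ and
$$\|F(x,\varepsilon_0)-F(x',\varepsilon_0)\|_p\le\sum_t\ell_t|x_t-x_t'|,\qquad \ell=\sum_t\ell_t<1.$$
Picard iteration in $L^p$ gives a solution of the form (1.3). For $j\ge1$ it satisfies $\theta_{j,p}\le\sum_t\ell_t\theta_{j-s_t,p}$, where $\theta_{j,p}=0$ for $j<0$.

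Sums of fewer than $N$ of the lags take at most $N^m$ values. Iterating the recursion shows that the remaining $\theta_{j,p}$ add up to at most $\theta_{0,p}\ell^N/(1-\ell)$. This also bounds $\sum_{j>N^m}a_j$, so $\Gamma_*\le C(p,m,\ell)\theta_{0,p}$. Thus (2.2) holds for the centered process with a second term of order $n^{1/p}$, uniformly in $s_1,\ldots,s_m$. In contrast, already for $X_k=\ell X_{k-s}+\varepsilon_k$ with $s\le n$, the second term of (2.1) has order $n^{1/p}s^\beta$.

## 3. A Nagaev-type Inequality

Suppose $\Theta_{m,p}=O(m^{-\alpha})$. Theorem 2 and Remark 1 of Liu, Xiao, and Wu (2013) give polynomial terms of orders
$$\frac n{x^p}\quad(\alpha>\beta),\qquad \frac{n(\log n)^{p+1}}{x^p}\quad(\alpha=\beta),\qquad \frac{n^{p/2-\alpha p}}{x^p}\quad(\alpha<\beta).$$
In the last two cases their Gaussian term has a scale larger than $n^{1/2}$. Jirak and Wu (2026, Lemma 8.2) give a weighted maximal inequality whose resulting bound at $\alpha=\beta$ still has a logarithmic factor. They also show that, for uniform bounds with Gaussian scale $n^{1/2}\Theta_{0,2}$, the power of $n$ is necessary when $0<\alpha<\beta$.

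**Theorem 2.** *Under the assumptions of Theorem 1, for all $n\ge1$ and $x>0$,*
$$\mathbb P(S_n^*\ge x)\le c_p\frac{n\Gamma_n^p}{x^p}+2\exp\Big(-\frac{x^2}{c_pn\Theta_{0,2}^2}\Big).\tag{3.1}$$

By (2.3), the first term is $O(n/x^p)$ for every $\alpha\ge\beta$, including the boundary, and $O(n^{p/2-\alpha p}/x^p)$ for $\alpha<\beta$. The Gaussian term is the same in all cases. Whatever the rate of $\Theta_{m,p}$, the first term is $O(n/x^p)$ as soon as $\Gamma_*<\infty$. The next result gives a converse.

**Theorem 3.** *Let $p>2$, and let $a_1\ge a_2\ge\cdots\ge0$ be any sequence. Let $\mathcal C$ be the class of centered processes (1.3) in $L^p$ with $\Theta_{0,p}<\infty$ and $\theta_{j,p}\le a_{j+1}$ for all $j\ge0$. Suppose that, for some constants $C_1\ge1$ and $C_2\ge0$, one of the inequalities*
$$\|S_n\|_p\le C_1n^{1/2}\Theta_{0,2}+C_2n^{1/p},$$
$$\mathbb P(|S_n|\ge x)\le\frac{C_2^pn}{x^p}+C_1\exp\Big(-\frac{x^2}{C_1n\Theta_{0,2}^2}\Big)$$
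*holds for every process in $\mathcal C$ and all $n$ and $x$. Then $\sup_jj^{3/2-1/p}a_j\le c(p,C_1)\,C_2$.*

Together with Theorems 1 and 2, this shows that either inequality holds uniformly over $\mathcal C$ if and only if $a_j=O(j^{1/p-3/2})$. For a sufficiently large $C_1=C_1(p)$, the best $C_2$ equals $\sup_jj^{3/2-1/p}a_j$ up to factors depending only on $p$. The necessity concerns uniform constants; an individual process may satisfy better bounds.

**Proof of Theorem 2.** Normalize as before, and let $u>0$ be the threshold in (3.1). If $u\le C_0x_0\le C_0\max(1,32\sigma)$, the right side of (3.1) is at least one for large $c_p$. Otherwise let $x$ be the largest element of $\mathbb D$ with $C_0x<u$. Then $x\ge x_0$ and $x\ge u/(2C_0)$, and (2.20) gives the claim. ∎

**Proof of Theorem 3.** Like Li and Wu (2026) in their lower bound for strong approximation, we use a nonlinear function of a long moving average. Let $s=1+p/2\in(2,p)$. Either hypothesis gives
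$$\mathbb P(|S_n|\ge x)\le c(p,C_1)(n^{1/2}\Theta_{0,2}+C_2n^{1/p})^px^{-p}.$$
Hence, for some $C_3=C_3(p,C_1)$,
$$\|S_n\|_s\le C_3(n^{1/2}\Theta_{0,2}+C_2n^{1/p}).\tag{3.2}$$

Take standard normal innovations, $t\ge1$, and $m\ge t^2$ with $a_m>0$. Let
$$G_k=m^{-1/2}\sum_{j=0}^{m-1}\varepsilon_{k-j},\qquad X_k=\gamma\,(e^{tG_k-t^2/2}-1).$$
Then $\theta_{j,r}=0$ for $j\ge m$. Factorizing the exponential and using $tm^{-1/2}\le1$ gives
$$\theta_{j,r}\le c_p\gamma tm^{-1/2}e^{(r-1)t^2/2},\qquad j<m,\quad r\in\{2,p\}.$$
Choose $\gamma$ so that this bound equals $a_m$ for $r=p$. The process then belongs to $\mathcal C$.

Fix $\eta=\eta(p)\in(0,1)$ with $s(1-\eta)>2$, and let $n=\lceil\eta m\rceil$. The average $\bar G$ of $G_1,\ldots,G_n$ has variance at least $1-\eta$. By convexity, $S_n/(\gamma n)+1\ge e^{t\bar G-t^2/2}$. Therefore
$$\|S_n\|_s\ge\gamma n\big(e^{\{s(1-\eta)-1\}t^2/2}-1\big),\qquad n^{1/2}\Theta_{0,2}\le c_p\gamma n\,te^{t^2/2}.$$
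For a sufficiently large fixed $t=t(p,C_1)$, (3.2) forces $\gamma n\le C_3C_2n^{1/p}$. Since $\gamma$ is a constant multiple of $m^{1/2}a_m$, the claimed bound on $a_m$ follows for all $m\ge t^2$.

For smaller $m$ it suffices to bound $a_1$. Take $n=1$ and symmetric i.i.d. $X_k$ with
$$\mathbb P(|X_k|=y)=\rho=1-\mathbb P(X_k=0),\qquad y\rho^{1/p}=a_1/2.$$
Then $\Theta_{0,2}^2=2\rho y^2$. Letting $\rho\to0$ in either hypothesis, with $x=y$ in the second, gives $a_1\le2C_2$. ∎

**Example 2.** (Transforms of linear processes) Let $X_k$ be the centered version of $\phi(\sum_{j\ge0}w_j\varepsilon_{k-j})$, where $\phi$ is Lipschitz and $\varepsilon_0\in L^p$. Then $\theta_{j,p}=O(|w_j|)$. Theorem 2 gives the polynomial term $O(n/x^p)$ whenever
$$\#\{j:|w_j|>u\}=O(u^{-2p/(3p-2)})\qquad\text{as }u\downarrow0.$$
For instance, let $w_{2^m}=m^{-2}$ for $m\ge1$, and $w_j=0$ otherwise. The tail sums $\sum_{j\ge m}|w_j|$ decay only like $1/\log m$. Bounds based on them give $n^{p/2}/x^p$ up to logarithms, against $n/x^p$ here. The conditional mean part of the kernel density estimate in Liu, Xiao, and Wu (2013, Example 2) is such a transform, with a Lipschitz constant free of the bandwidth.

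## 4. Extension to Non-stationary Processes and Random Fields

Giraudo (2017) obtained a Rosenthal inequality for Bernoulli random fields by $m$-dependent approximation. Jiang et al. (2025) used functional dependence measures to obtain moment bounds and limit theorems for networks without a metric. Our inequalities require no structure on the index set.

**Theorem 4.** *Let $(\varepsilon_i)_{i\in I}$ be a countable family of independent random elements, and let $X_1,\ldots,X_n$ be centered measurable functions of them in $L^p$, $p>2$. Suppose that the matrices $\delta_r(k,i)=\|\Delta_iX_k\|_r$ satisfy* (P) *for nonincreasing nonnegative sequences $(a_j)\in\ell^2$ and $(b_j)\in\ell^1$. Then (2.2) and (3.1) hold, with $\Gamma_n$ defined by (1.4) and with $\sum_jb_j$ in place of $\Theta_{0,2}$.*

**Proof.** The proofs of Theorems 1 and 2 used only independence of the innovations, centering, and (P). ∎

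For a non-stationary and possibly non-causal time series, (P) holds with the decreasing rearrangements of $\sup_k\|\Delta_{k-j}X_k\|_r$, $j\in\mathbb Z$.

For a centered field $X_v=g((\varepsilon_{vu})_{u\in\mathbb G})$ with i.i.d. innovations on a countable group $\mathbb G$, each dependence measure $\theta_{u,r}=\|\Delta_{vu}X_v\|_r$ occurs at most once in each row and column. Theorem 4 therefore applies to any $n$ distinct sites, listed in any order, with constants that do not depend on the group or on the shape of the sample. On $\mathbb Z^d$, for example, $\theta_{u,p}=O(|u|^{-d(3/2-1/p)})$ gives both inequalities in their classical form.
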